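# On the Critical Sampling Rate for Detecting Severe Attacks on Linear Cyber-Physical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the cost of monitoring a cyber-physical system, we ask how few samples per time step suffice to detect every attack that severely affects a prescribed safety-critical output. The system is discrete-time, linear, time-invariant and initially at rest. The schedule is fixed in advance, and the attack is assumed detectable when all sensors are read at every step. We prove that the infimum of the sufficient rates is always a rational number, and that nonperiodic schedules cannot lower it. More generally, every extreme point of the closed region of sufficient per-sensor rates is rational, although two vector-valued sensors can already give infinitely many extreme points. For rational system matrices, the critical rate can be approximated to any accuracy, but no algorithm computes it as a fraction. Indeed, for integer systems with 37 states and 418 scalar sensors, it is undecidable whether multi-rate sampling needs fewer samples than single-rate sampling. A family of examples shows that the saving can be an arbitrarily large factor.

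## 1 Introduction

A cyber-physical system (CPS) is monitored by comparing its measurements with those predicted by a model. A *stealthy attack* keeps the difference small while driving the plant away from its nominal behavior, and its existence is governed by the zero dynamics [1,2]. Sun, Cho and Hwang [3] characterized detectability when the sensors follow an arbitrary multi-rate pattern that repeats with a *frame period*. They measure the severity of an attack by a separate safety-critical output, so an invisible attack is tolerated as long as it is harmless.

The choice of sampling times is itself a defense. Faster output sampling is used in [4] to remove the unstable zeros that an attacker exploits, and intermittent authentication is shown in [5] to bound the estimation error under stealthy sensor attacks. For a fixed set of sensors, there are rank tests for recovering a prescribed output despite unknown inputs [6]. Static selection of the fewest actuators or sensors leads to finite, though NP-hard, problems [7]. For Kalman filtering, periodic schedules approximate the optimal cost arbitrarily well [8], while other switching problems are known to have no periodic optimum [9].

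To our knowledge, it has not been asked how sparse the pattern in [3] can be. The severity output makes this more than a count of equations and unknowns. A schedule can save samples by leaving harmless attacks unobserved, and these attacks can be arbitrarily long. The constraint on the schedule therefore need not have finite memory, and it is not clear that any finite frame is optimal.

In this paper, we answer the question for every discrete-time linear time-invariant system whose attack mode is detectable under full sampling. The critical rate is attained by a periodic schedule under which no harmful attack is exactly invisible, and arbitrarily rare bursts of full sampling then give detectability. In particular, the critical rate is rational, even for irrational system matrices. For a finite-memory constraint, rationality would follow from the usual decomposition into cycles, which also gives a computable polytope of rates [10]. We show that both of these further conclusions fail here: the rate region need not be a polytope, and the optimal frame period has no computable bound.

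Section 2 formulates the problem, and Section 3 collects the lemmas. The rate region is studied in Section 4 and its computation in Section 5. Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Sampling Schedules for Cyber-Physical Systems

As in [3], the noise-free deviation of the attacked system from the nominal one is

$$
x_{t+1}=Ax_t+Ba_t,\qquad y^i_t=C_ix_t+D_ia_t,\qquad z_t=Ex_t,\qquad x_0=0. \tag{1}
$$

Here $a_t\in\mathbb R^m$, $t\ge0$, is an arbitrary attack and $z_t$ is the safety-critical output. Sensor $i\in\mathcal I=\{1,\dots,I\}$ has the scalar or vector output $y^i_t$, and $y_t$ stacks these outputs. Stability of $A$ is not needed, and every system constructed below has nilpotent $A$.

A *schedule* is a sequence $\sigma=(\sigma_t)_{t\ge0}$, where $\sigma_t\subset\mathcal I$ is the set of sensors read at time $t$. It is *single-rate* if it is constant, and *full* if $\sigma_t=\mathcal I$ for all $t$. A finite sequence $w$ of subsets of $\mathcal I$ is a *word*. We write $|w|$ for its length and $w^\infty$ for the periodic schedule with frame $w$. With the maximum norm on vectors, let

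$$
\|z\|=\sup_t|z_t|,\qquad \|y\|_\sigma=\sup\{|y^i_t| : t\text{ arbitrary},\ i\in\sigma_t\},
$$

where an empty supremum is zero.

### 2.2 Detectability and the Critical Rate

**Definition 1 (Detecting schedule).** A schedule $\sigma$ is **detecting** if there is $\gamma>0$ such that $\|z\|\le\gamma\|y\|_\sigma$ for every attack. It is **weakly detecting** if $\|y\|_\sigma=0$ implies $z=0$.

In words, a detecting schedule bounds the severity of nearly invisible attacks, and a weakly detecting one excludes harmful attacks that are exactly invisible. By scaling the attack, a periodic schedule is detecting if and only if its lifted system is detectable in the sense of [3, Definition 1].

**Assumption 1.** The full schedule is detecting.

This is assumed throughout. Without it, no schedule is detecting.

**Definition 2 (Rate region).** The *rate vector* of a schedule with period $T$ is $\rho(\sigma)=T^{-1}\sum_{t=0}^{T-1}\mathbf 1_{\sigma_t}\in[0,1]^I$, where $\mathbf 1_{\sigma_t}$ is the indicator vector. The **rate region** $\mathcal R$ is the closure of the set of rate vectors of periodic detecting schedules. For sample costs $c\in\mathbb R^I_{\ge0}$, let

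$$
R^*(c)=\min_{\rho\in\mathcal R}c'\rho .
$$

The **critical rate** $R^*$ is the value for unit costs.

**Remark 1.** A finite set of attack modes is covered by taking the direct sum of their systems, with sensor $i$ stacking its outputs under all modes. A schedule is detecting for the sum exactly when it is detecting for each mode. Discernibility of two modes, with both initial states in [3, Definition 2] set to zero, is detectability of the augmented system of [3, Section 5]. Our general results thus also apply to identification from rest, provided that full sampling achieves it.

## 3 Preliminaries

A *signal* is a sequence on $\mathbb Z$ that vanishes for all sufficiently negative times. We identify it with a formal Laurent series in the delay $d$. Attacks and outputs are extended by zero to $t<0$, so that $y=T_ya$ and $z=T_za$ for rational matrices $T_y(d)$ and $T_z(d)$. The first lemma adapts the standard polynomial encoder with a polynomial inverse [11].

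**Lemma 1.** *There are integers $r,t_0\ge0$ and $\nu\ge1$, polynomial matrices $M,L,P$ of degree at most $\nu$, and a rational matrix $H$ such that:*

1. *$LM=\mathrm{Id}_r$, and $P=hH$ for a nonzero scalar polynomial $h$;*
2. *for every attack, $\ell=Ly$ satisfies $y=M\ell$ and $z=H\ell$, and every $\mathbb R^r$-valued signal supported in $[t_0,\infty)$ arises in this way;*
3. *there is $\gamma_H>0$ with $\|H\ell\|\le\gamma_H\|\ell\|$ for every signal $\ell$.*

*Proof.* See Appendix A. ∎

Now consider two-sided schedules $(\sigma_t)_{t\in\mathbb Z}$, and identify a periodic schedule with its two-sided extension. A *finitely supported* signal $\ell$ is **hidden** from $\sigma$ if $\|M\ell\|_\sigma=0$. It is **harmless** if $P\ell=0$, or equivalently $H\ell=0$. Define

$$
X=\{\sigma:\text{ every signal hidden from }\sigma\text{ is harmless}\}.
$$

This set contains the full schedule and is preserved by shifting and by adding samples.

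The *padding* of a word $w$ equals $w$ on $[0,|w|)$ and is full elsewhere. We call $w$ **admissible** if its padding belongs to $X$. If $\ell$ is hidden from the padding, then $M\ell$ is supported in $[0,|w|)$, so $\ell=LM\ell$ is supported in $[0,|w|+\nu)$. Admissibility is therefore an inclusion between the kernels of two finite matrices.

A signal hidden from $\sigma$ is also hidden from the suitably shifted padding of a long enough subword of $\sigma$. Hence $\sigma\in X$ if and only if all its subwords are admissible. In particular, $X$ is compact in the product topology.

**Lemma 2.** *If $\sigma$ is weakly detecting, then the two-sided schedule that is full before $t_0$ and equals $\sigma$ from $t_0$ on belongs to $X$. A periodic schedule is weakly detecting if and only if it belongs to $X$.*

*Proof.* See Appendix A. ∎

Membership in $X$ does not exclude attacks that excite unstable zeros. These are stopped by the *burst* $\phi$, the word consisting of $2\nu$ full steps. Blocks of consecutive trusted measurements play a similar role in [5].

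**Lemma 3 (Bursts).** *If $w_1,\dots,w_k$ are admissible, then $(w_1\phi\cdots w_k\phi)^\infty$ is detecting.*

*Proof.* See Appendix B. ∎

To attain the critical rate exactly, we must close a schedule into a cycle without paying for a burst. A *past* at time $t$ is a finitely supported sequence $(\ell_s)_{s<t}$. Its *memory* is $(\ell_{t-\nu},\dots,\ell_{t-1})\in\mathbb R^{r\nu}$. The past is hidden if the sampled entries of $M\ell$ vanish before $t$, and harmless if $P\ell$ vanishes before $t$. Define two subspaces of $\mathbb R^{r\nu}$:

$$
\mathcal U_t=\{\text{memories of hidden pasts}\},\qquad
\mathcal H_t=\{\text{memories of hidden harmless pasts}\}.
$$

We write $\pi_t(\sigma)=(\mathcal U_t,\mathcal H_t)$.

**Lemma 4 (Closing a frame).** *The map $\pi_0$ takes countably many values, and its level sets are Borel. If $\sigma\in X$ and $\pi_T(\sigma)=\pi_0(\sigma)$ for some $T\ge1$, then $(\sigma_0\cdots\sigma_{T-1})^\infty\in X$.*

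*Proof.* See Appendix C. ∎

## 4 The Rate Region

### 4.1 Characterization of Optimal Rates

**Theorem 1.** *For system (1) under Assumption 1, the following statements hold.*

1. *$\mathcal R$ is compact and convex. It contains every limit point of $N^{-1}\sum_{t=0}^{N-1}\mathbf 1_{\sigma_t}$ as $N\to\infty$, for every weakly detecting schedule $\sigma$, periodic or not.*
2. *Every extreme point of $\mathcal R$ is the rate vector of a periodic weakly detecting schedule, and hence belongs to $\mathbb Q^I$.*
3. *For every $c\in\mathbb R^I_{\ge0}$, there is a weakly detecting schedule $w^\infty$ with $c'\rho(w^\infty)=R^*(c)$. For every $k\ge1$, the schedule $(w^k\phi)^\infty$ is detecting and has average cost at most*
$$
R^*(c)+\frac{2\nu\|c\|_1}{k|w|}.
$$

*In particular, $R^*$ is rational.*

*Proof.* See Appendix D. ∎

The proof uses recurrence in place of finite memory. Although $\pi_t$ can take infinitely many values, each value is produced by a finite stretch of the schedule, because an increasing chain of subspaces must stop. A stationary optimal schedule therefore returns to exactly the same value. Each return closes a valid frame. No such frame beats the optimum, and their weighted average equals it, so some frame is optimal.

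**Remark 2.** Statement 1 shows that the frame period assumed in [3] does not raise the infimal cost. The word "weakly" cannot be removed from statements 2 and 3, as Section 6 shows. We make no claim that the constant $\gamma$ stays bounded as $k\to\infty$.

### 4.2 Infinitely Many Extreme Points

If finitely many frames were enough to optimize every linear function of the rates, $\mathcal R$ would be a polytope. This can fail.

**Theorem 2.** *There is a system (1) with integer matrices, six states and two vector-valued sensors that satisfies Assumption 1 and whose rate region has infinitely many extreme points.*

*Proof.* See Appendix E. ∎

In this system, successive gaps between skipped readings of the second sensor must grow by one until both sensors are read together. Different trade-offs between the sensors select different numbers of gaps per frame.

## 5 Computation of the Critical Rate

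### 5.1 Approximation

Let $J_N(c)$ be the least total cost of an admissible word of length $N$.

**Proposition 1.** *For every $N\ge1$,*

$$
\frac{J_N(c)}{N}\le R^*(c)\le\frac{J_N(c)+2\nu\|c\|_1}{N}.
$$

*For rational matrices and costs, one can therefore compute $R^*(c)$ to any prescribed accuracy, together with a periodic detecting schedule whose cost is within that accuracy.*

*Proof.* The subwords of length $N$ of the optimal schedule $w^\infty$ in Theorem 1 are admissible. Their cost, averaged over the starting phase, is $NR^*(c)$, which gives the lower bound. If the word $v$ attains $J_N(c)$, then $(v\phi)^\infty$ is detecting by Lemma 3, which gives the upper bound. For rational data, the construction in Lemma 1 is effective over $\mathbb Q[d]$, and $J_N(c)$ is found by finitely many rank tests. ∎

### 5.2 Undecidability

A computable bound on the denominator of $R^*$ would turn Proposition 1 into an exact algorithm. We now show that there is no such bound.

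An instance of the Post correspondence problem (PCP) consists of pairs $(\alpha_j,\beta_j)$ of strings over $\{1,2\}$. A solution of length $l\ge1$ is a sequence of indices with $\alpha_{j_1}\cdots\alpha_{j_l}=\beta_{j_1}\cdots\beta_{j_l}$. The existence of a solution is undecidable for instances with five pairs [12].

**Theorem 3.** *From a PCP instance with five pairs, one can construct a system (1) that satisfies Assumption 1 and has integer matrices, $A=0$, 37 states, 37 attack inputs and 418 scalar sensors. Its smallest detecting single-rate schedule reads 37 sensors, and*

$$
R^*=37-\frac1{\lambda+1}. \tag{2}
$$

*Here $\lambda$ is the length of a shortest solution, with $\lambda=\infty$ and $R^*=37$ if there is none. The value $R^*$ is attained by a periodic detecting schedule.*

*Proof.* See Appendix F. ∎

**Corollary 1.** *For integer systems of these dimensions that satisfy Assumption 1:*

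1. *it is undecidable whether some periodic detecting schedule uses fewer samples per step than every detecting single-rate schedule;*
2. *no algorithm computes $R^*$ as a fraction;*
3. *no computable function of the matrices bounds the shortest frame of a weakly detecting schedule with total rate $R^*$.*

*Proof.* By (2), $R^*<37$ exactly when the instance has a solution. This proves statements 1 and 2. If $\lambda<\infty$, every frame with total rate (2) has length divisible by $\lambda+1$. A computable bound on that length would reduce PCP to a finite search. ∎

## 6 Illustrative Examples

We first show how much multi-rate sampling can save. Let $m\ge2$, $k\ge1$ and $I=k+m-1$. Take an $I\times I$ matrix $\Gamma$ all of whose square submatrices are nonsingular, such as a Cauchy matrix. Consider the scalar sensors and severity output

$$
y_t=\Gamma\,[\,a^1_t,\dots,a^1_{t-k+1},\ a^2_t,\dots,a^m_t\,]',\qquad z_t=a^1_{t-1}.
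$$

Reading all sensors once every $k$ steps recovers $a^1$ through $\Gamma^{-1}$, so $R^*\le I/k$.

Conversely, fix any $m-1$ sensors. For every $a^1$ supported in $[0,N)$, the attacker can choose $a^2,\dots,a^m$ to null these sensors, and all outputs then vanish from time $N+k-1$ on. A detecting schedule must take at least $N$ samples from the other $k$ sensors before that time. Thus every $k$ sensors have total rate at least one. Averaging over these sets gives

$$
R^*=1+\frac{m-1}{k}.
$$

The same inequalities force a single-rate schedule to read at least $m$ sensors. The saving is therefore unbounded over this family, and every rational number above one is a critical rate. The counting argument is an analogue of the cut-set bound for repair in distributed storage [13].

Next, consider the unmanned aircraft system of [3, Section 6]. Give the on-board outputs cost zero and the secure off-board position measurement cost one. The latter measures $z$, so Assumption 1 holds. The on-board outputs include the deviation of the observer state, which is the only input to the deviation of the aircraft. They are therefore weakly detecting on their own, and Theorem 1 gives $R^*(c)=0$. A periodic schedule of zero cost never reads the off-board sensor, and [3] shows that the system is then vulnerable. Hence no periodic detecting schedule attains this infimum.

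## 7 Conclusion

For a linear system whose attack mode is detectable under full sampling, the critical rate is rational. It is attained by a periodic weakly detecting schedule and approached by periodic detecting ones. For rational data it can be approximated effectively, but neither its exact value as a fraction nor a bound on the optimal frame can be computed. We have not determined the smallest number of attack inputs for which undecidability occurs.

## Appendix A

*Proof of Lemma 1.* Write the Smith–McMillan form

$$
T_y=U\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix}V,
$$

where $U,V$ are unimodular over $\mathbb R[d]$ and $\Sigma$ is a nonsingular diagonal rational $r\times r$ matrix. Let $M$ consist of the first $r$ columns of $U$, and $L$ of the first $r$ rows of $U^{-1}$. Let $W$ be the first $r$ columns of $V^{-1}$, multiplied on the right by $\Sigma^{-1}$. Then

$$
LM=\mathrm{Id}_r,\qquad MLT_y=T_y,\qquad T_yW=M.
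$$

Set $H=T_zW$, and clear its denominators to obtain $P=hH$. Choose $\nu\ge1$ to bound the degrees of $M,L,P$, and $t_0\ge0$ so that $d^{t_0}W$ is a power series. This gives statement 1.

By Assumption 1 and time invariance,

$$
\|T_za\|\le\gamma\|T_ya\|\quad\text{for every signal }a. \tag{3}
$$

For an attack $a$, put $\ell=Ly$. Then $y=M\ell$ and $T_y(a-W\ell)=0$, so (3) gives $z=H\ell$. If $\ell$ is supported in $[t_0,\infty)$, then $W\ell$ is an attack whose output satisfies $Ly=LM\ell=\ell$. This proves statement 2.

Finally, (3) applied to $W\ell$ gives $\|H\ell\|\le\gamma\|M\ell\|$. Statement 3 follows because $M$ is polynomial. ∎

*Proof of Lemma 2.* Let $\ell$ be hidden from the modified schedule. Then $M\ell$, and hence $\ell=LM\ell$, is supported in $[t_0,\infty)$. By Lemma 1, $\ell$ comes from an attack with $\|y\|_\sigma=0$, so $H\ell=z=0$. This proves the first claim. If $\sigma$ is also periodic, each of its subwords occurs after $t_0$ and is thus admissible, so $\sigma\in X$.

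Conversely, let $\sigma\in X$ have period $T$. Signals $\ell$ form an $rT$-dimensional vector space over the field $\mathbb F=\mathbb R((d^T))$, with coordinates given by $\ell=\sum_{s=0}^{T-1}d^s\ell^{(s)}$, $\ell^{(s)}\in\mathbb F^r$. The condition $\|M\ell\|_\sigma=0$ is a finite homogeneous linear system in these coordinates, with coefficients in $\mathbb R[d^T]$.

Gaussian elimination and clearing denominators give a basis of its solution space consisting of polynomial vectors. These are finitely supported, so they are hidden from $\sigma$ and harmless. Since $H$ is $\mathbb F$-linear, it vanishes on the whole solution space. By Lemma 1, $\sigma$ is weakly detecting. ∎

## Appendix B

*Proof of Lemma 3.* Let $\sigma$ be the stated schedule. Let its successive admissible words occupy $[s_j,b_j)$ and its bursts occupy $[b_j,s_{j+1})$, where $s_0=0$ and $s_{j+1}=b_j+2\nu$. Take an attack with $\epsilon=\|y\|_\sigma<\infty$, and put $\ell=Ly$. The constants $\gamma_1,\gamma_2,\gamma_3$ below depend neither on the attack nor on $j$.

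Let $\ell^\circ$ be the restriction of $\ell$ to the union of the intervals $[b_j+\nu,s_{j+1})$. On these intervals, $\ell_t$ depends only on $y_{t-\nu},\dots,y_t$, which are fully sampled. Hence $\|\ell^\circ\|\le\gamma_1\epsilon$.

Let $\ell^j$ be the restriction of $\ell$ to $[s_j,b_j+\nu)$, so that $\ell=\ell^\circ+\sum_{j\ge0}\ell^j$. The signal $M\ell^j$ is supported in $[s_j,s_{j+1})$, and these intervals are disjoint. On the $j$th interval we therefore have $M\ell^j=y-M\ell^\circ$, which gives

$$
\|M\ell^j\|_\sigma\le\gamma_2\epsilon .
$$

Consider the seminorm $\|M\cdot\|_\sigma$ on the finite-dimensional space of signals supported in $[s_j,b_j+\nu)$. A signal in its kernel is hidden from the padding of the $j$th word, shifted to $s_j$, and so is harmless. By equivalence of norms on the quotient, there is $\bar\ell^j$ in the same space with

$$
H\bar\ell^j=H\ell^j,\qquad\|\bar\ell^j\|\le\gamma_3\epsilon .
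$$

The constant is uniform because, up to shifts, at most $k$ such seminorms occur.

Each coefficient of $H\ell$ involves only finitely many $j$, so $z=H(\ell^\circ+\sum_j\bar\ell^j)$. The summands in parentheses have disjoint supports. Lemma 1 now gives $\|z\|\le\gamma_H\max(\gamma_1,\gamma_3)\,\epsilon$. ∎

## Appendix C

*Proof of Lemma 4.* Define $\pi_0^N$ in the same way as $\pi_0$, using only pasts supported in $[-N,0)$. It depends only on $\sigma_{-N},\dots,\sigma_{-1}$, so it takes finitely many values. Its two subspaces increase with $N$, with unions $\mathcal U_0$ and $\mathcal H_0$. By finite dimensionality, $\pi_0^N(\sigma)=\pi_0(\sigma)$ for all $N$ beyond a threshold depending on $\sigma$. Hence $\pi_0$ has countable range. The level set of a value $p$ is the Borel set $\bigcup_{N_0}\bigcap_{N\ge N_0}\{\pi_0^N=p\}$.

The values of $M\ell$ and $P\ell$ from time $t$ on depend on the past only through its memory. Thus $\mathcal U_{t+1}$ is obtained by taking a memory in $\mathcal U_t$, appending any $\ell_t$ that nulls the entries of $(M\ell)_t$ selected by $\sigma_t$, and deleting the oldest entry. The space $\mathcal H_{t+1}$ is obtained from $\mathcal H_t$ in the same way, with the further condition $(P\ell)_t=0$. Consequently,

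$$
\pi_{t+1}\text{ is a fixed function of }(\pi_t,\sigma_t). \tag{4}
$$

We next prove a splicing property. Suppose that $\sigma^-,\sigma^+\in X$ and $\pi_0(\sigma^-)=\pi_0(\sigma^+)=(\mathcal U,\mathcal H)$. We claim that the schedule equal to $\sigma^-$ for $t<0$ and to $\sigma^+$ for $t\ge0$ belongs to $X$.

Let $\ell$ be hidden from the spliced schedule, and let $v\in\mathcal U$ be its memory at time $0$. Choose a past hidden from $\sigma^+$ with memory $v$, and continue it by $(\ell_t)_{t\ge0}$. The result is hidden from $\sigma^+$, hence harmless. This shows both that $(P\ell)_t=0$ for $t\ge0$ and that $v\in\mathcal H$.

There is therefore a harmless past $\tilde\ell$, hidden from $\sigma^-$, with memory $v$. The difference $(\ell_t-\tilde\ell_t)_{t<0}$ has zero memory. Extended by zero, it is hidden from $\sigma^-$, hence harmless. Thus $(P\ell)_t=(P\tilde\ell)_t=0$ for $t<0$, which proves the claim.

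Now let $\sigma\in X$ satisfy $\pi_T(\sigma)=\pi_0(\sigma)$, and put $w=\sigma_0\cdots\sigma_{T-1}$. Let $\sigma^{(k)}$ equal $\sigma$ before time $0$ and continue with $w^k\sigma_T\sigma_{T+1}\cdots$. Then $\sigma^{(1)}=\sigma$, and (4) gives $\pi_{kT}(\sigma^{(k)})=\pi_0(\sigma)$.

Splicing the past of $\sigma^{(k)}$ at time $kT$ with the future of $\sigma$ at time $0$ gives $\sigma^{(k+1)}$. By induction, all $\sigma^{(k)}$ belong to $X$. Every $w^k$ is therefore admissible, and $w^\infty\in X$. ∎

## Appendix D

*Proof of Theorem 1.* Let $S$ be the left shift on $X$. We use the following standard facts [14, Section 2.9 and Chapter 4]. The $S$-invariant Borel probability measures form a weak-* compact convex set whose extreme points are the ergodic measures. Weak-* limits of empirical measures along an orbit are invariant. If $\mu$ is ergodic, $\mu(Y)>0$, and $\tau$ is the first return time to $Y$, then $\tau<\infty$ almost everywhere and Kac's formula holds for bounded measurable $f$:

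$$
\int_X f\,d\mu=\int_Y\sum_{t=0}^{\tau(\sigma)-1}f(S^t\sigma)\,d\mu(\sigma). \tag{5}
$$

Let $\mathcal R_X$ be the set of vectors $\int\mathbf 1_{\sigma_0}\,d\mu$ over invariant probability measures $\mu$. It is compact and convex, and it contains the rate vector of every periodic element of $X$.

First, let $\rho$ be an extreme point of $\mathcal R_X$. The invariant measures with mean $\rho$ form a nonempty compact face. By the Krein–Milman theorem, this face contains an ergodic measure $\mu$. By Lemma 4, some level set $Y\subset X$ of $\pi_0$ has positive measure. Partition $Y$, up to a null set, into the countably many sets $Y_w$ on which the first-return word $\sigma_0\cdots\sigma_{\tau-1}$ equals $w$. Applying (5) to $1$ and to $\mathbf 1_{\sigma_0}$ gives

$$
1=\sum_w|w|\,\mu(Y_w),\qquad
\rho=\sum_w|w|\,\mu(Y_w)\,\rho(w^\infty). \tag{6}
$$

Since $\pi_t(\sigma)=\pi_0(S^t\sigma)$, Lemma 4 gives $w^\infty\in X$ whenever $Y_w$ is nonempty. Thus (6) is a countable convex combination of points of $\mathcal R_X$.

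Choose $w$ with $\mu(Y_w)>0$. If the other terms have positive total weight, their normalized sum lies in the closed convex set $\mathcal R_X$. In either case, extremality gives $\rho=\rho(w^\infty)$. By Lemma 2, $w^\infty$ is weakly detecting.

Next, we show that $\mathcal R=\mathcal R_X$. Lemma 2 gives $\mathcal R\subset\mathcal R_X$. Conversely, any point of $\mathcal R_X$ is a finite convex combination $\sum_j\theta_j\rho(v_j^\infty)$ of extreme points, with $v_j^\infty\in X$. Apply Lemma 3 to the admissible words $w_j=v_j^{\lfloor\theta_jN/|v_j|\rfloor}$. As $N\to\infty$, the rate vectors of the resulting detecting schedules converge to the given point. This proves the equality, the convexity of $\mathcal R$, and statement 2.

Now let $\sigma$ be any weakly detecting schedule. Its modification in Lemma 2 belongs to $X$ and has the same limiting empirical rates. Along any sequence on which these rates converge, a subsequence of the empirical measures converges to an invariant measure. Since $\mathbf 1_{\sigma_0}$ is continuous, the limiting rate belongs to $\mathcal R_X$. This completes statement 1.

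Finally, a linear function attains its minimum over $\mathcal R$ at an extreme point $\rho(w^\infty)$, with $w^\infty\in X$. The word $w^k$ is admissible and $\phi$ costs $2\nu\|c\|_1$, so Lemma 3 gives statement 3. ∎

## Appendix E

*Proof of Theorem 2.* Let $F=\begin{bmatrix}1&0\\1&1\end{bmatrix}$ and $v=[1\ \ 0]'$. Take states $\xi,\eta,z\in\mathbb R^2$ and attack inputs $e,\theta\in\mathbb R$ and $g,h\in\mathbb R^2$, with

$$
\begin{aligned}
\xi_{t+1}&=Fg_t+\theta_tv, & y^1_t&=(e_t,\ g_t,\ h_t),\\
\eta_{t+1}&=F^{-1}h_t+\xi_t-g_t, & y^2_t&=(e_t,\ \theta_t,\ \xi_t-g_t,\ \eta_t-h_t),\\
z_{t+1}&=\big(e_t,\ [1\ \ 1](\eta_t-h_t)\big).
\end{aligned}
$$

Since $z_{t+1}$ is a linear function of $y^2_t$, Assumption 1 holds. A weakly detecting schedule has no empty step, since an impulse in $e$ at that step would be invisible and harmful. Write the remaining letters as $\mathsf a=\{2\}$, $\mathsf b=\{1\}$ and $\mathsf f=\{1,2\}$. Under an attack with $\|y\|_\sigma=0$:

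- At $\mathsf a$, the pair $(\xi,\eta)$ moves to $(F\xi,F^{-1}\eta)$, and $z_{t+1}=0$.
- At $\mathsf b$, it moves to $(\theta_tv,\xi)$ with $\theta_t$ free, and $z_{t+1}=(0,[1\ \ 1]\eta_t)$.
- At $\mathsf f$, it must be zero and remains zero, and $z_{t+1}=0$.

Tracing $\eta$ backwards shows that a nonzero $z$ can be produced only at the last letter of a subword $\mathsf b\mathsf a^k\mathsf b\mathsf a^l\mathsf b$. At that letter, $\eta=\theta F^{k-l}v$, where $\theta$ is the input at the first letter, and so

$$
[1\ \ 1]\eta=\theta(1+k-l).
$$

Conversely, a single nonzero $\theta$ at the first letter extends to an invisible attack, and $(\xi,\eta)$ returns to zero after the last letter. Hence a schedule without empty steps is weakly detecting exactly when every such subword has $l=k+1$.

A periodic weakly detecting schedule without $\mathsf f$ must be $\mathsf a^\infty$, since its gaps cannot grow forever. Every other one splits into blocks that contain a single $\mathsf f$, at the end. Suppose a block has $j\ge1$ letters $\mathsf b$ and $n_{\mathsf a}$ letters $\mathsf a$. Its $j-1$ gaps are consecutive nonnegative integers, so $n_{\mathsf a}\ge(j-1)(j-2)/2$. For each integer $N\ge2$, this gives

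$$
n_{\mathsf a}-\Big(N-\frac32\Big)j+\frac{N^2}2-1\ \ge\ \frac{(j-N)^2}2. \tag{7}
$$

The left side is also positive when $j=0$.

The frequencies of $\mathsf a,\mathsf b,\mathsf f$ are $1-\rho_1$, $1-\rho_2$ and $\rho_1+\rho_2-1$. Summing over blocks, and checking $\mathsf a^\infty$ separately, shows that

$$
\Lambda_N(\rho)=(1-\rho_1)-\Big(N-\frac32\Big)(1-\rho_2)+\Big(\frac{N^2}2-1\Big)(\rho_1+\rho_2-1)
$$

is nonnegative on $\mathcal R$.

For $j\ge2$, the frame $\mathsf b\mathsf a^0\mathsf b\mathsf a^1\cdots\mathsf a^{j-2}\mathsf b\mathsf f$, with $j$ letters $\mathsf b$, is weakly detecting and gives equality in (7). Its rate vector $\rho^{(j)}$ belongs to $\mathcal R$ by Theorem 1, and $\Lambda_N(\rho^{(j)})=0$ exactly when $j=N$. The faces $\mathcal R\cap\{\Lambda_N=0\}$ are therefore pairwise distinct. A compact convex set with finitely many extreme points has finitely many faces, which completes the proof. ∎

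## Appendix F

*Proof of Theorem 3.* We use the matrix encoding of concatenation due to Paterson [15]. Let $[\alpha]$ be the value of a string over $\{1,2\}$ as a base-three numeral. This map is injective. Put

$$
G_j=\begin{bmatrix}3^{|\alpha_j|}&0&[\alpha_j]\\0&3^{|\beta_j|}&[\beta_j]\\0&0&1\end{bmatrix},\qquad v=\begin{bmatrix}0\\0\\1\end{bmatrix}.
$$

Each $G_j$ is invertible. A sequence $j_1,\dots,j_l$ is a solution exactly when the first two coordinates of $G_{j_l}\cdots G_{j_1}v$ agree.

*Construction.* Consider the following list of eleven subspaces of $\mathbb R^3\times\mathbb R^3$, where $1\le j\le5$:

$$
\mathcal S_j=\{0\}\times\mathbb R\,G_jv,\qquad
\mathcal C_j=\{(u,G_ju):u\in\mathbb R^3\},\qquad
\mathcal E=\{(u,0):u^1=u^2\}.
$$

They will start, continue and end a solution. Their codimensions $n_{\mathcal L}$ are $5$, $3$ and $4$, respectively. Writing a point as $(u,\bar u)$, choose the following bases $f_{\mathcal L,1},\dots,f_{\mathcal L,n_{\mathcal L}}$ of the linear forms vanishing on each subspace $\mathcal L$:

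- For $\mathcal S_j$: the coordinates of $u$, and $\bar u^1-[\alpha_j]\bar u^3$ and $\bar u^2-[\beta_j]\bar u^3$.
- For $\mathcal C_j$: the coordinates of $\bar u-G_ju$.
- For $\mathcal E$: the coordinates of $\bar u$, and $u^1-u^2$.

For $\kappa=1,\dots,34$, define

$$
g_{\mathcal L,\kappa}=\sum_{i=1}^{n_{\mathcal L}}\kappa^{i-1}f_{\mathcal L,i}.
$$

By the Vandermonde determinant, any $n_{\mathcal L}$ of the forms $g_{\mathcal L,\kappa}$ have common zero set $\mathcal L$. Since $\sum_{\mathcal L}(n_{\mathcal L}-1)=33$, the pigeonhole principle gives:

> **(P)** If a member $\mathcal L(\kappa)$ of the list is chosen for each $\kappa$, then the common zero set of the 34 forms $g_{\mathcal L(\kappa),\kappa}$ is contained in a single member of the list.

Let $a_t=(u_t,e_t)\in\mathbb R^3\times\mathbb R^{34}$, $x_{t+1}=a_t$ and $z_t=e_{t-1}$. Write $\omega_t=(u_{t-1},u_t)$. The sensors are the 44 quantities $f_{\mathcal L,i}(\omega_t)$ and the $11\cdot34=374$ quantities

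$$
y^{\mathcal L,\kappa}_t=g_{\mathcal L,\kappa}(\omega_t)+e^\kappa_t. \tag{8}
$$

At every step, read the three coordinates of $u_t$ and one sensor (8) for each $\kappa$. This is a detecting single-rate schedule with 37 sensors. Hence Assumption 1 holds and $R^*\le37$.

*Lower bound.* Let $\sigma$ be a periodic detecting schedule. Let $\mathcal K_N$ be the space of attacks supported in $[0,N)$ with $\|y\|_\sigma=0$. An attack with this support affects the sensors only at times $0,\dots,N$, so

$$
\sum_{t=0}^N|\sigma_t|\ge37N-\dim\mathcal K_N. \tag{9}
$$

For each $t\ge0$ and each $\kappa$, some sensor $y^{\mathcal L,\kappa}$ is read at time $t$. Otherwise, an impulse in $e^\kappa_t$ would be invisible and harmful. Every attack in $\mathcal K_N$ has $e=0$. By (P), for each $t\ge0$ there is therefore one member $\mathcal L_t$ of the list that contains $\omega_t$ for all attacks in $\mathcal K_N$.

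Choose $(u^*,0)\in\mathcal K_N$ such that $u^*_t\ne0$ at every time at which some element of $\mathcal K_N$ is nonzero. This is possible because a real vector space is not a finite union of proper subspaces. Let $[s,s+l)$ be a maximal interval on which $u^*$ is nonzero. The positions of its zeros and the invertibility of the $G_j$ force

$$
(\mathcal L_s,\mathcal L_{s+1},\dots,\mathcal L_{s+l})=(\mathcal S_{j_1},\mathcal C_{j_2},\dots,\mathcal C_{j_l},\mathcal E) \tag{10}
$$

for some indices $j_1,\dots,j_l$. Then $u^*_{s+l-1}$ is a nonzero multiple of $G_{j_l}\cdots G_{j_1}v$, and its first two coordinates agree. The indices form a solution, so $l\ge\lambda$.

Each such interval is followed by a zero, so there are at most $(N+1)/(\lambda+1)$ of them, and none if $\lambda=\infty$. Every element of $\mathcal K_N$ vanishes outside these intervals. By (10), its $u$-component is a multiple of $u^*$ on each of them. Thus $\dim\mathcal K_N\le(N+1)/(\lambda+1)$. Dividing (9) by $N$ and letting $N\to\infty$ gives

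$$
R^*\ge37-\frac1{\lambda+1}.
$$

This exceeds 36, so every detecting single-rate schedule reads at least 37 sensors. If $\lambda=\infty$, the proof is complete.

*Upper bound.* Let $j_1,\dots,j_\lambda$ be a solution. Use a frame of length $\lambda+1$, and assign to its steps the subspaces $\mathcal S_{j_1},\mathcal C_{j_2},\dots,\mathcal C_{j_\lambda},\mathcal E$. At a step assigned to $\mathcal L$, read the 34 sensors $y^{\mathcal L,\kappa}$ and those basis forms $f_{\mathcal L,i}$ that involve $\bar u=u_t$. There are two such forms at the first step and three at every other step. The total rate is therefore $37-1/(\lambda+1)$.

The basis forms omitted at the first step are the coordinates of $u_{t-1}$. They were read at the preceding step, or are zero if $t=0$. The form omitted at the last step is $u^1_{t-1}-u^2_{t-1}$. It vanishes whenever the basis forms read earlier in the frame vanish, because $u_{t-1}$ is then a multiple of $G_{j_\lambda}\cdots G_{j_1}v$. It is therefore a fixed linear combination of those samples.

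Thus, at each step, every basis form of the assigned subspace $\mathcal L$ is bounded by a fixed multiple of $\|y\|_\sigma$. The same holds for each $g_{\mathcal L,\kappa}(\omega_t)$, and by (8) for each $e^\kappa_t$. The schedule is detecting, which proves (2) and its attainment. ∎
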